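# Finding a repulsive direction: a sharp threshold and lattice hardness for Gaussian determinantal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Rigollet proposed reducing the dimension of a data set by finding the directions along which its points repel. We study when this is possible in high dimension. The data are one realization of a determinantal point process in $\mathbb R^d$ whose Gaussian kernel, of range $\sigma$, acts through an unknown subspace of fixed dimension $k$. Each point is exactly standard normal, so only the dependence between points carries information.

We prove an all-or-nothing transition where the relative entropy from the Poisson process reaches $kd\log(1/\sigma)$. Below this value, detection and even weak recovery are impossible. Above it, the subspace can be recovered to accuracy $O(\sigma)$, and under strong repulsion order $d\log d$ points suffice. We then prove that both tasks are at least as hard as approximating worst-case lattice problems on a quantum computer. On the polynomial scale, this hardness covers the whole range of sample sizes between the statistical threshold and the point where the process ceases to exist.

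**Significance.** Repulsion between observations has been suggested as a substitute for variance in the search for low-dimensional structure. We show that repulsion alone identifies a hidden subspace from a sample nearly linear in the dimension. Under a standard cryptographic assumption, however, no efficient algorithm can extract that information, even from a sample whose size is an arbitrarily large power of the dimension.

---

Principal Component Analysis (PCA) and projection pursuit look for structure in the distribution of a single observation. Ghosh and Rigollet [1] suggested looking instead at the dependence between observations. They introduced the Gaussian determinantal process (GDP), a stationary determinantal point process (DPP) whose scattering matrix encodes the directions of repulsion. They then used an estimator of this matrix for dimension reduction (see also the survey [2]). Their error bound grows exponentially with the dimension, and they asked for a better dependence on the dimension and for a sharp detection threshold.

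In a stationary GDP the interaction is spread over all $d$ coordinates. At unit density its truncated pair correlation has total mass $2^{-d/2}$, whatever the scattering matrix. Baccelli and O'Reilly [3] study this weakening of repulsion for general kernels. Dimension reduction has a different premise: a few coordinates carry the structure and the others are noise. We therefore ask the questions of [1] for a low-dimensional GDP hidden in high-dimensional noise. We find the sharp statistical threshold, and we show that the obstacle in high dimension is computational.

Earlier work on the complexity of learning DPPs concerns finite ground sets. Urschel et al. [4] learn kernels from independent realizations. Grigorescu et al. [5] prove that maximizing the likelihood is NP-hard for worst-case data. Our lower bound applies to data drawn from the model, as in the work of Berthet and Rigollet on sparse PCA [6].

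The closest problems are those of finding a planted vector or a hidden non-Gaussian direction [7, 8]. For the latter, Bruna et al. [9] obtained lattice hardness by rejection sampling from continuous learning with errors (CLWE), which is also our starting point. In those problems the observations are independent and the signal lies in their common law. Our reduction must leave that law Gaussian and create a prescribed dependence along directions that it does not know.

## Gaussian determinantal processes with a hidden subspace

Write $\mathrm{DPP}(K,\mu)$ for the point process whose correlation functions with respect to $\mu$ are $\det[K(x_i,x_j)]$. Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Fix $k\ge1$, and let $U$ be a $d\times k$ matrix with orthonormal columns. For $n>0$ and $0<\sigma\le1$, we observe one realization $X$ of

$$
\mathbb P_U=\mathrm{DPP}(K_U,n\gamma_d),\qquad K_U(x,y)=\exp\Big(-\frac{\|U^\top(x-y)\|^2}{2\sigma^2}\Big).
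$$

The expected sample size is $n$, and the inverse scattering matrix is the spike $\sigma^{-2}UU^\top$. The strength of the repulsion is measured by

$$\alpha=n\sigma^k .$$

For $\alpha\le1$, the process can be built from the stationary GDP on $\mathbb R^k$ with scattering matrix $\sigma^2I_k$. Keep each point $z$ with probability $\alpha e^{-\|z\|^2/2}$, map it to $Uz$, and add independent standard Gaussian coordinates orthogonal to $U$. For $\alpha>3^{k/2}$ the process does not exist, since testing against constants shows that the kernel has operator norm greater than one. We assume throughout that $\alpha\le\alpha_0$ for a fixed $\alpha_0<1$, and that $n,\sigma,k$ are known.

Under the null hypothesis $\mathbb P_0$, the number of points has the same law as under $\mathbb P_U$, and the points are independent with law $\gamma_d$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_U$ over uniform $U$, and let $\Pi$ be the Poisson law with intensity $n\gamma_d$. As in [1], we consider two tasks:

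- (i) *Detection:* distinguish $\mathbb P_0$ from $\mathbb P_U$ when $U$ is unknown.
- (ii) *Estimation:* recover the column space of $U$.

## The statistical threshold

Both tasks are governed by the comparison between

$$
D=\mathrm{KL}(\mathbb P_U\,\|\,\Pi)\qquad\text{and}\qquad D_*=kd\log(1/\sigma).
$$

The divergence $D$ depends on neither $d$ nor $U$, and $D\asymp n^2\sigma^k$. When $\alpha,\sigma\to0$, Lemma 1 in the supporting information (SI) gives

$$
D\sim\kappa_k\,n^2\sigma^k,\qquad \kappa_k=\frac1{2^{k+1}}\sum_{j\ge2}\frac{1}{(j-1)\,j^{1+k/2}} .
$$

The next two statements hold as $d\to\infty$ and $\sigma\to0$ (Theorem 3 in SI).

### Detection

If $\limsup D/D_*<1$, then $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\to0$, so no test improves on guessing. If $\liminf D/D_*>1$, there is a test whose error probabilities vanish uniformly in $U$. For fixed $\alpha$, the transition occurs at $n\asymp d\log d$.

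### Estimation

Below the threshold, every estimator is asymptotically orthogonal to a uniformly drawn $U$. Above it, a draw from the posterior has error $O(\sigma)$. For a single direction this error is $O(1/n)$.

Transitions of this all-or-nothing type are known in sparse regression [10], and we also use a truncated second moment. The new difficulty is to bound the correlation between the likelihoods of two DPPs.

## Dimension reduction in polynomial time

Suppose that $n^\varepsilon\le d\le n$ and $n^{-1}\le\alpha\le n^{-\varepsilon}$ for some $\varepsilon>0$. Then any polynomial-time test with constant advantage yields a polynomial-time quantum algorithm for the lattice problems GapSVP and SIVP, within polynomial factors and in the worst case. The same holds for any polynomial-time estimator whose squared correlation with $U$ reaches $d^{-1+\varepsilon}$ (Theorem 6 in SI). A random guess achieves order $d^{-1}$.

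Write $\sigma^{-k}=d^a$ with $a>1$, and $n=d^b$. The results give the following phase diagram.

| Sample size | Detection and estimation |
|---|---|
| $b\le(a+1)/2$ | statistically impossible |
| $(a+1)/2<b<a$ | statistically possible, but lattice-hard |
| $b>a$ | the process does not exist |

A CLWE sample reveals the hidden coordinates of a Gaussian vector modulo a lattice. The reduction therefore knows a list of possible positions for each point, consisting of the true position and many decoys. It thins the union of all lists by a local rule designed to turn a Poisson process into a GDP, and keeps a point only if its entire list survives. The decoys cause many correlated deletions. The main step shows that these deletions are indistinguishable, in total variation, from independent thinning, and independent thinning preserves the Gaussian kernel.

The reduction does not reach constant $\alpha$. In that regime we have an unconditional result for a restricted class of methods (Theorem 5 in SI). Whatever the sample size, the mean of a $U$-statistic of order at most $d/4$ differs between $\mathbb P_0$ and $\bar{\mathbb P}$ by $O(d^{-1/4})$ Poisson standard deviations. This is a low coordinate degree bound in the sense of [11]. It covers all polynomials of degree at most $d/8$ in the entries of the estimator of [1].

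## Conclusion

Repulsion confined to a few directions can be located from nearly linearly many points, even when each point is pure noise. If lattice problems are hard, there is nevertheless no efficient counterpart of PCA that does so in general.

Three questions remain. The first is whether the reduction extends to constant $\alpha$. The second is how the threshold changes when $k$ grows with $d$, which is the regime leading back to the full-rank model of [1]. The third is which additional structure, such as sparsity or repeated realizations, makes the problem tractable.

---

# Supporting Information

Constants $C$ depend only on $k$ and $\alpha_0$ unless stated otherwise. For a kernel $J$ and a finite set $Z$, put $\det J(Z)=\det[J(x,y)]_{x,y\in Z}$. We write $\partial_xf(Z)=f(Z\cup x)-f(Z)$.

## 1. The likelihood ratio

In this section we work on $\mathbb R^k$, with $\mu=n\gamma_k$ and $K(x,y)=e^{-\|x-y\|^2/2\sigma^2}$. Let $Z\sim\mathbb P=\mathrm{DPP}(K,\mu)$. We keep the notation $\Pi$ for the Poisson law.

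We have $K(x,y)=\langle\phi_x,\phi_y\rangle$, where $\phi_x\propto e^{-\|\cdot-x\|^2/\sigma^2}$ is a unit vector of $L^2(\mathbb R^k)$. The operator $S=\int\phi_x\otimes\phi_x\,d\mu$ has the same nonzero spectrum as $K$. Its trace is $n$, and $\|S\|\le\sup_x\int K(x,y)\mu(dy)\le\alpha$. For $t\in[0,1]$, set $J_t(x,y)=\langle\phi_x,(I-tS)^{-1}\phi_y\rangle$ and

$$
c_t(x,Z)=\frac{\det J_t(Z\cup x)}{\det J_t(Z)}
=\min\big\{\langle f,(I-tS)^{-1}f\rangle: f\in\phi_x+\mathrm{span}(\phi_z:z\in Z)\big\}.\tag{1}
$$

We omit the index when $t=1$.

Give each point of $Z$ an independent uniform time in $[0,1]$, and let $Z_t$ consist of the points with time at most $t$. Then $Z_t\sim\mathrm{DPP}(K,t\mu)$. Its density with respect to the corresponding Poisson law is $e^{tn}\det(I-tK)\det J_t(Z_t)$ [12]. It follows that $(Z_t)$ is a pure birth process with rate $c_t(x,Z_t)\mu(dx)$, and that

$$
\mathbb E\sum_{x\in Z}g(x,Z\setminus x)=\mathbb E\int g(x,Z)\,c(x,Z)\,\mu(dx),\qquad \mathbb E\,c_t(x,Z_t)=1.\tag{2}
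$$

These facts hold for any continuous family of unit vectors and any finite measure with $\|S\|<1$.

Put $L=d\mathbb P/d\Pi=e^n\det(I-K)\det J(Z)$. The density of $\mathbb P_U$ is $L_U(X)=L(U^\top X)$. We also write $c_t=1+a_t-b_t$, where $a_t(x)=J_t(x,x)-1$. By (1) and (2),

$$
0\le a_t\le C\alpha,\qquad b_t\ge0,\qquad \mathbb E\,b_t(x,Z_t)=a_t(x).\tag{3}
$$

**Lemma 1.** *We have $D\asymp n\alpha$. If $\alpha,\sigma\to0$, then $D\sim\kappa_kn\alpha$.*

*Proof.* Hadamard's inequality and $\det(I-K)\le e^{-n}$ give $L\le(1-\alpha)^{-|Z|}$. Hence $D\le Cn\alpha$.

For the lower bound, pack $[0,1]^k$ with $\asymp\sigma^{-k}$ disjoint cubes of side $\sigma/\sqrt{4ek}$. Each has mass $p\asymp\alpha$, with $p\le1$. The probability that it contains at least two points is at least $p^2/(2e)$ under $\Pi$. Under $\mathbb P$ it is at most $\frac12\iint(1-K^2)\le p^2/(8e)$. Each cube therefore has squared Hellinger distance, and hence divergence, at least $p^2/(8e)$. Divergence from a product measure is superadditive, so $D\gtrsim\sigma^{-k}\alpha^2=n\alpha$.

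For the asymptotics, let $h(c)=c\log c-c+1$. The entropy formula for birth processes gives

$$D=\int_0^1\!\!\int\mathbb E\,h(c_t(x,Z_t))\,\mu(dx)\,dt.$$

Fix $x$ and $t$, and put $M=\max_{z\in Z_t}K(x,z)^2$, with $\max\emptyset=0$. Let $g$ be increasing with $0\le g(y)\le y$. Then

$$0\le\sum_zg(K(x,z)^2)-g(M)\le\sum_{z\ne z'}K(x,z)K(x,z'),$$

so $\mathbb Eg(M)=t\int g(K(x,z)^2)\mu(dz)+O(\alpha^2)$. In particular, $\mathbb EM=a_t+O(\alpha^2)$.

Since $J_t\ge K$ pointwise, we have $b_t\ge\max_zJ_t(x,z)^2/J_t(z,z)\ge(1-\alpha)M$. With (3), this gives $\mathbb E|b_t-M|=O(\alpha^2)$.

The function $h$ is $2/3$-Hölder on bounded intervals. Also $|h(1+a_t-M)-h(1-M)|\le C(\alpha^2+M\alpha^{2/3})$, as one sees by treating $M\le1/2$ and $M>1/2$ separately. Thus $\mathbb Eh(c_t)=\mathbb Eh(1-M)+O(\alpha^{4/3})$. Taking $g(y)=h(1-y)=\sum_{j\ge2}y^j/(j(j-1))$, we obtain

$$
D=\frac{n^2}2\sum_{j\ge2}\frac{(1+4j/\sigma^2)^{-k/2}}{j(j-1)}+O(n\alpha^{4/3}).\qquad\square
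$$

Let $Z^\tau$ be obtained by moving each point of $Z$ independently to $e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,g$, with $g\sim\gamma_k$. Let $L^\tau$ be its density and $D^\tau$ its divergence from $\Pi$.

**Lemma 2.** *We have $\mathrm{Var}_{\mathbb P}(\log L)\le CD$. Moreover,*

$$0\le D-D^\tau\le CD\tau/\sigma^2,\qquad \|L^\tau-L\|_{L^1(\Pi)}^2\le CD\tau/\sigma^2.$$

*Proof.* We first establish the Poincaré inequality

$$\mathrm{Var}(f)\le\mathbb E\int c\,(\partial_xf)^2d\mu\tag{4}$$

by the Bochner method of [13, 14]. Condition on $|Z|\le N$, which replaces $c$ by $c\mathbf 1\{|Z|<N\}$. Write $c_x=c(x,Z)$ and $c_{xy}=c(x,Z)c(y,Z\cup x)=c_{yx}$. The operator

$$\mathcal Af(Z)=\sum_{x\in Z}\partial_xf(Z\setminus x)-\int c_x\,\partial_xf\,d\mu$$

is bounded and self-adjoint. Its quadratic form is the right side of (4), and its null space consists of the constants. Expanding the square and applying (2) twice gives

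$$
\mathbb E(\mathcal Af)^2=\mathbb E\!\int\! c_x(\partial_xf)^2+\mathbb E\!\iint\! c_{xy}(\partial_x\partial_yf)^2+\mathbb E\!\iint(c_xc_y-c_{xy})\,\partial_xf\,\partial_yf .
$$

For $|Z|\le N-2$, the kernel $c_xc_y-c_{xy}$ is the entrywise square of the Schur complement of $J$ with respect to $Z$. Otherwise it equals $c_xc_y$. In both cases it is positive semidefinite. Hence $\mathcal A^2\succeq\mathcal A$, so the spectral gap is at least one. Letting $N\to\infty$ proves (4).

Now $\partial_x\log L=\log c$ and $c\log^2c\le(c-1)^2$. Since $\mathbb Ec=1$ and $0\le c\le1+C\alpha$, we have $\mathbb E(c-1)^2\le C\alpha$. The variance bound follows from (4) and Lemma 1.

Next consider the Fisher information

$$\mathcal I=\mathbb E\sum_{z\in Z}\|\nabla_z\log L\|^2=\mathbb E\int\frac{\|\nabla_xc\|^2}{c}\,d\mu .$$

For fixed $Z$, each function $g\in\{a,b,c\}$ has the form $\|T\phi_x\|^2$ with $\|T\|\le C$. Thus $\|\nabla g\|^2\le Cg/\sigma^2$. If $c\ge1/2$, we use $\nabla c=\nabla a-\nabla b$. If $c<1/2$, we use $b>1/2$. Either way $\|\nabla c\|^2/c\le C(a+b)/\sigma^2$, and (3) gives $\mathcal I\le CD/\sigma^2$.

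De Bruijn's identity and the monotonicity of Fisher information along the Ornstein–Uhlenbeck semigroup give $0\le D-D^\tau\le\tau\mathcal I$. Finally, if $Y\sim\Pi$, the spectral theorem gives

$$\mathbb E\big(\sqrt{L(Y^\tau)}-\sqrt{L(Y)}\big)^2\le2\tau\,\mathbb E\|\nabla\sqrt L\|^2=\tau\mathcal I/2.$$

By Cauchy–Schwarz, $\|L^\tau-L\|_1\le\mathbb E|L(Y^\tau)-L(Y)|\le\sqrt{2\tau\mathcal I}$. $\square$

## 2. The statistical threshold

An estimator $\hat U$ is a $d\times k$ matrix with orthonormal columns.

**Theorem 3.** *Let $d\to\infty$ and $\sigma\to0$, with $k$ fixed and $\alpha\le\alpha_0<1$.*

*(a) If $\limsup D/D_*<1$, then $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\to0$. For uniform $U$, every estimator satisfies $\mathbb E\|\hat U^\top U\|_{\rm F}^2\to0$.*

*(b) If $\liminf D/D_*>1$, there are a test $\psi$, an estimator $\hat U$ and a constant $M$ such that*

$$
\mathbb P_0(\psi=1)+\sup_U\mathbb P_U(\psi=0)\to0,\qquad
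\sup_U\mathbb P_U\big(\|\hat U\hat U^\top-UU^\top\|_{\rm op}>M\sigma\big)\to0 .
$$

Both parts rest on a bound for the overlap of two likelihood ratios.

### 2.1 Control of the overlap

Let $\theta_1,\dots,\theta_k$ be the principal angles between $U$ and $V$, and let $\rho_i=\cos\theta_i$. Set

$$
F(\rho)=\mathbb E_\Pi[L_UL_V],\qquad \Delta=\prod_i\sin\theta_i,\qquad \eta=\prod_i\min\Big\{1,\frac\sigma{\sin\theta_i}\Big\}.
$$

Note that $\eta\le\sigma^k/\Delta$, so $n\eta\le1/\Delta$.

Let $g_j=\mathbb E_\Pi\,\partial^jL$ be the Poisson chaos kernels of $L$. The Fock space isometry [15, Ch. 18] and the rotation invariance of $L$ give

$$F=\sum_{j\ge0}F_j,\qquad F_j(\rho)=\frac1{j!}\langle g_j,\mathcal P^{\otimes j}g_j\rangle_{L^2(\mu^j)}.$$

Here $\mathcal P$ is the Mehler operator with correlations $\rho_i$. Its eigenfunctions are the Hermite polynomials and its eigenvalues are the monomials in $\rho$. Each $F_j$ is therefore a power series in $\rho$ with nonnegative coefficients.

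The first bound below is a determinantal counterpart of the spectral bound of Han and Niles-Weed for permutation mixtures [16].

**Lemma 4.** *For $0\le t\le1$, we have $\sum_jt^jF_j\le e^{4tn\eta}$. Moreover, $\log F\le CD\sqrt\eta$.*

*Proof.* For complex $f\in L^2(\mu)$, put $A_f=\int f(x)\,\phi_x\otimes\phi_x\,d\mu$. Then

$$
\Gamma(f):=\sum_j\frac1{j!}\int g_jf^{\otimes j}d\mu^j=e^{-\int fd\mu}\,\mathbb E\prod_{z\in Z}(1+f(z))=e^{-\mathrm{tr}A_f}\det(I+A_f).
$$

We have $|(1+w)e^{-w}|^2\le e^{|w|^2}$ for $w\in\mathbb C$. The squared moduli of the eigenvalues of $A_f$ sum to at most $\|A_f\|_{\rm HS}^2$. Hence

$$|\Gamma(f)|^2\le e^{\|A_f\|^2_{\rm HS}}=e^{\langle f,Hf\rangle},$$

where $H$ is the operator with kernel $K(x,y)^2$. It is positive semidefinite, with $\|H\|\le2^{-k/2}\alpha\le3/4$.

Let $(p_l,e_l)$ be the eigenpairs of $\mathcal P$. Take $f=\sum_{l\le N}\sqrt{tp_l}\,\xi_le_l$, where the $\xi_l$ are independent standard complex Gaussians. By Wick's formula, $\mathbb E|\Gamma(f)|^2$ increases to $\sum_jt^jF_j$ as $N\to\infty$. Gaussian integration gives

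$$\sum_jt^jF_j\le\det\big(I-t\mathcal P^{1/2}H\mathcal P^{1/2}\big)^{-1}\le e^{4t\,\mathrm{tr}(\mathcal PH)}.$$

If $z,z'$ are standard Gaussian vectors with coordinate correlations $\rho_i$, then

$$\mathrm{tr}(\mathcal PH)=n\,\mathbb EK(z,z')^2=n\prod_i\big(1+4(1-\rho_i)/\sigma^2\big)^{-1/2}\le n\eta.$$

This proves the first claim, and also the second when $\alpha\ge\sqrt\eta$. For the remaining case it suffices to show that

$$\log F\le Cn\alpha(\alpha+\eta).\tag{5}$$

Let $T=\iint K(x,y)^2d\mu^2\le n\alpha$. In terms of the eigenvalues of $K$, one checks that $e^n\det(I-K)\le e^{-T/2}$ and $\int a\,d\mu\le T+Cn\alpha^2$.

Order the points of $X$ by independent uniform times, and factor each determinant into successive Schur complements. By (1) and $J\ge K$, the factor at a point $z$ is at most $J(z,z)\big(1-(1-\alpha)^2K(z,z')^2\big)$ for every earlier point $z'$. Therefore

$$
L_UL_V\le e^{-T}\,\Phi(X)\prod_{x\in X}w(x),\qquad \Phi(X)=\prod_{x\in X}\Big(1-\max_{y\text{ before }x}g(x,y)\Big),
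$$

where $w(x)=(1+a(U^\top x))(1+a(V^\top x))\ge1$ and $g=(1-\alpha)^2\max(K_U^2,K_V^2)$.

Integrals below are against $n\gamma_d$. Weighting a Poisson process by $\prod w$ multiplies its intensity by $w$ and contributes a factor $e^{\int(w-1)}$. Since $\Phi$ decreases when points are added,

$$F\le e^{T+Cn\alpha^2}\,\mathbb E_\Pi\Phi.$$

Give each point a further uniform variable $\xi_x$. Call a pair, with $y$ before $x$, bad if $\xi_x\le g(x,y)$. Then $\mathbb E_\Pi\Phi$ is the probability that no pair is bad. Janson's inequality [17, §2.2] bounds this by $e^{-\lambda+\lambda'}$, where $\lambda$ is the expected number of bad pairs and $\lambda'$ is the expected number of couples of bad pairs sharing a point. To obtain this Poisson form, realize the process as a $p$-thinning of a denser Poisson process, apply the inequality conditionally, and let $p\to0$.

Given their positions, two overlapping pairs are both bad with probability at most $\sqrt{g(x,y)g(x,y')}$. Hence $\lambda'\le Cn\alpha^2$. Also

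$$\lambda=\tfrac12\iint g\ge(1-\alpha)^2T-\tfrac12\iint K_UK_V,$$

and

$$
\iint K_UK_V=n^2\prod_i\Big(1+\frac{2(1+\rho_i)}{\sigma^2}\Big)^{-1/2}\Big(1+\frac{2(1-\rho_i)}{\sigma^2}\Big)^{-1/2}\le n\alpha\eta .
$$

Combining these bounds proves (5). $\square$

We record three further facts.

First, let $\rho_*=\max_i\rho_i$. The nonnegativity of the coefficients and Lemma 4 give

$$0\le F(\rho)-F(0)\le2\rho_*F(\tfrac12,\dots,\tfrac12)\le C\rho_*\qquad(\rho_*\le\tfrac12).\tag{6}$$

Second, let $V$ be uniform. Then $\mathbb E\rho_*^2\le k^2/d$. The variable $\Delta^2$ is Wilks' statistic, a product of independent $\mathrm{Beta}(\frac{d-k-i+1}2,\frac k2)$ variables for $1\le i\le k$ [18, Ch. 8]. The moments of the Beta law yield

$$\mathbb E\Delta^{-p}\le C\Big(\frac d{d-2k+1-p}\Big)^{k^2/2}\qquad(0\le p\le d-2k).\tag{7}$$

In particular, $\Pr(\Delta<t)\le Cd^{k^2/2}t^{d-2k}$.

Third, the density of $\mathbb P_0$ is $L_0=\mathbb E_\Pi[L_U\mid|X|]$, and $\mathbb E_\Pi L_0^2=\mathbb E_\Pi L_UL_0=F(0)$. The number of points of a DPP is a sum of independent Bernoulli variables whose parameters are the eigenvalues of the kernel. For such a sum, the density with respect to the Poisson law of the same mean is at most $(1-p_{\max})^{-1}$ [19, Theorem 1]. Thus $L_0\le(1-\alpha)^{-1}$.

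### 2.2 Below the threshold

Suppose that $D\le(1-3\varepsilon)D_*$. Let $A_U=\{\log L_U\le(1-2\varepsilon)D_*\}$. By Lemma 2, $\mathbb P_U(A_U^c)\to0$. Put $\bar L=\int L_U\,dU$ and $\tilde L=\int L_U\mathbf 1_{A_U}dU$. Then $\|\bar L-\tilde L\|_1\to0$, and

$$\mathbb E_\Pi\tilde L^2\le\mathbb E_{U,V}\min\{F,e^{(1-2\varepsilon)D_*}\}.$$

We split this expectation into three parts.

- The part where $\Delta<\sigma^{k(1-\varepsilon)}$ is at most $Cd^{k^2/2}\exp\{(1-2\varepsilon)D_*-(1-\varepsilon)(1-2k/d)D_*\}$, which tends to zero.
- Where $\sigma^{k(1-\varepsilon)}\le\Delta<1/2$, we have $\eta\le\sigma^{k\varepsilon}$. Hence $\log F\le CD_*\sigma^{k\varepsilon/2}=o(d)$, and this part is at most $e^{o(d)}2^{-d}$.
- Where $\Delta\ge1/2$, we have $F\le e^8$. By (6), this part is $F(0)+o(1)$.

Since $L_0$ is bounded, $\mathbb E_\Pi\tilde LL_0=F(0)-o(1)$. Therefore $\|\tilde L-L_0\|_2\to0$, and $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\to0$.

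For estimation, put $e=\lfloor\varepsilon d\rfloor$. The detection result also holds in dimension $d-e$. Pad a sample in that dimension with $e$ independent Gaussian coordinates, apply a uniform rotation, and compute $\hat U$. Let $P$ be the projection onto the image of the added coordinates.

Under the null, $P$ is independent of the rotated sample, so $\mathbb E\|P\hat U\|_{\rm F}^2=ek/d$. Under the alternative, given $U$ and the rotated sample, the range of $P$ is uniform in the orthogonal complement of $U$. Hence

$$\mathbb E\|P\hat U\|_{\rm F}^2=\frac e{d-k}\big(k-\mathbb E\|\hat U^\top U\|_{\rm F}^2\big).$$

The statistic is bounded, so the two expectations differ by $o(1)$. This proves part (a).

### 2.3 Above the threshold

Suppose that $D_*\le(1-4\varepsilon)D$, and take $\tau=\sigma^2/\log(1/\sigma)$. The variable $\Xi=\log L(Z)-\log L^\tau(Z^\tau)$ has mean $D-D^\tau=o(D)$ and satisfies $\mathbb Ee^{-\Xi}\le1$. Thus $\mathbb E|\Xi|=o(D)$. With Lemma 2, this gives

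$$\log L^\tau(Z^\tau)/D\to1\quad\text{in probability}.\tag{8}$$

Take a $\sqrt\tau$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns. Take also a $(\tau/n)$-net of the $k\times k$ contractions. Let $\mathcal W$ be the set of products $VA$ of their elements. We may arrange that

$$|\mathcal W|\le(3/\sqrt\tau)^{kd}(3n/\tau)^{k^2}=e^{(1+o(1))D_*}.$$

If $\|U-V\|_{\rm op}\le\sqrt\tau$, the singular values of $U^\top V$ are at least $1-\tau/2\ge e^{-\tau}$. So $e^{-\tau}(U^\top V)^{-1}$ is a contraction. For every $U$ there is therefore a $W\in\mathcal W$ with

$$\|W^\top U-e^{-\tau}I\|_{\rm op}\le\tau/n.\tag{9}$$

Define $Y^W=\{W^\top x+(I-W^\top W)^{1/2}g_x:x\in X\}$, with independent $g_x\sim\gamma_k$. Under $\Pi$, this is a Poisson process with intensity $\mu$. Under $\mathbb P_U$, it is obtained from $Z$ by moving each point $z$ to a draw from $N(Nz,I-NN^\top)$, where the matrix $N$ is $W^\top U$.

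If (9) holds, this Gaussian law has divergence at most $C(1+\|z\|^2)/n^2$ from the one defining $Z^\tau$. Summing over the points gives $C/n$, which tends to zero because $n\gtrsim D$. Thus $Y^W$ and $Z^\tau$ are $o(1)$ apart in total variation.

By (8), the event $\{\max_W\log L^\tau(Y^W)\ge(1-\varepsilon)D\}$ has $\bar{\mathbb P}$-probability tending to one. By Markov's inequality and a union bound, its $\Pi$-probability is eventually at most $e^{-2\varepsilon D}$. Consequently,

$$\bar{\mathbb P}(\bar L\le e^{\varepsilon D})\le o(1)+e^{-\varepsilon D}.$$

By rotation invariance, the same holds under each $\mathbb P_U$. Since $\mathbb P_0(\bar L>e^{\varepsilon D})\le Ce^{-\varepsilon D}$, the test $\psi=\mathbf 1\{\bar L>e^{\varepsilon D}\}$ has the required property.

Finally, draw $\hat U$ from the posterior $L_V\,dV/\bar L$. If $\|UU^\top-VV^\top\|_{\rm op}>M\sigma$, then $\eta\le1/M$. For a large constant $M$, Lemma 4 gives $\mathbb E_UL_V=F\le e^{\varepsilon D/2}$ for all such $V$. Their expected posterior mass is at most $o(1)+e^{-\varepsilon D/2}$. This proves part (b). $\square$

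## 3. Limits of U-statistics

**Theorem 5.** *Let $d\ge4k$. Let $T(X)=\sum_{Y\subset X,\,|Y|\le d/4}h(Y)$ belong to $L^2(\Pi)$, where $h$ is any measurable function. For all $n$ and $\sigma$ with $\alpha\le\alpha_0$,*

$$|\mathbb E_{\bar{\mathbb P}}T-\mathbb E_{\mathbb P_0}T|\le Cd^{-1/4}\sqrt{\mathrm{Var}_\Pi(T)}.$$

*Proof.* Since $\partial^jT=0$ for $j>d/4$, the statistic $T$ lies in the chaoses of order at most $d/4$. The chaos kernels of $L_0$ are the constants $\int g_j\,d\gamma_k^{\otimes j}$. The projection of $\bar L-L_0$ onto these chaoses therefore has squared norm

$$\mathbb E_{U,V}\sum_{j\le d/4}\big(F_j(\rho)-F_j(0)\big).$$

When $\rho_*\le1/2$, the sum is at most $C\rho_*$ by (6). It is always at most $e^4\Delta^{-d/4}$, by Lemma 4 with $t=\Delta$. Using (7), $\mathbb E\rho_*^2\le k^2/d$ and Cauchy–Schwarz, we bound its expectation by $Cd^{-1/2}$. Another application of Cauchy–Schwarz finishes the proof. $\square$

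## 4. Computational hardness

**Theorem 6.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. Let $d(n)$ and $\sigma(n)$ be computable in time polynomial in $n$, with*

$$n^\varepsilon\le d\le n,\qquad n^{-1}\le\alpha\le n^{-\varepsilon}.$$

*Suppose that, for all large $n$, a randomized polynomial-time algorithm computes one of the following:*

- *(i) a test with $\bar{\mathbb P}(\psi=1)-\mathbb P_0(\psi=1)\ge\varepsilon$;*
- *(ii) an estimator such that, for uniform $U$, $\|\hat U^\top U\|_{\rm F}^2\ge d^{-1+\varepsilon}$ with probability at least $\varepsilon$.*

*Then GapSVP and SIVP can be solved within polynomial approximation factors, on every lattice, in quantum polynomial time.*

We use the following form of the theorem of Bruna, Regev, Song and Tang [9]. Let $w$ be a uniform unit vector of $\mathbb R^m$, and let $\varsigma=m^{-p}$ for a fixed $p\ge2$. A CLWE sample is

$$\big(x,\ \langle x,w\rangle+\varsigma g\bmod 1/m\big),\qquad x\sim\gamma_m,\quad g\sim\gamma_1 .$$

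In a null sample, the label is uniform and independent of $x$. *If polynomially many samples of the two kinds can be distinguished in polynomial time with constant advantage, then the conclusion of Theorem 6 holds.* In the notation of [9], this is the case $\gamma=\sqrt{2\pi}\,m$ and $\beta=\sqrt{2\pi}\,m\varsigma$. It satisfies their conditions that $\gamma\ge2\sqrt m$ and that $\gamma/\beta$ be polynomially bounded.

### 4.1 Parameters and lists

Take $n=m^A$ for a large integer $A$, and let $m\to\infty$. Set

$$
B=\lceil20/\varepsilon\rceil,\quad r=m\sigma,\quad R=(B+1)r,\quad q=1-m^{-3k},\quad v=\sigma^k,\quad\delta=m^{6k}\alpha .
$$

In this section constants may also depend on $\varepsilon$. The letter $Q$ denotes a power of $m$ that may change from line to line. Its exponent depends on $k$ and $\varepsilon$ but **not on $A$**. We choose $A$ so large that

$$Q\sqrt\alpha\to0,\qquad \delta\le n^{-\varepsilon/2},\qquad R=o(1/m),\qquad m\le d^{\varepsilon/2}.$$

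Then $\delta^B\le n^{-10}$. Note also that $nv=\alpha$ and $nv^2\ge n^{-3}$.

Put $\varsigma=n^{-4}$ and $\rho=(1+4\varsigma^2)^{-1/2}$. Let $\Lambda=sO\mathbb Z^k$, where $s$ is uniform on $[\rho/m,\rho(1+1/m)/m]$ and $O$ is an independent Haar orthogonal matrix. Let $\Omega\subset\mathbb R^k$ be the centered ball of radius $m$, and let $\mu'=(n/q)\gamma_k|_\Omega$.

For $\zeta\in\Omega$, the *list* of $(\zeta,\Lambda)$ is $\ell=(\zeta+\Lambda)\cap\Omega$. Its elements other than $\zeta$ are *decoys*. We consider a Poisson process of pairs $(\zeta,\Lambda)$ with intensity

$$\mathsf M=2\mu'\otimes\mathrm{law}(\Lambda).$$

Let $\nu$ be the intensity of the union of their lists.

The elements of a list are of the form $\zeta+sOj$ with $\|j\|\le4m^2$. Hence $|\ell|\le Cm^{2k}$, and distinct elements are more than $2R$ apart. The density of $\nu$ is at most $Cnm^{2k}$. Thus $\nu(\Omega)\le n^2$, and the $R$-neighborhood of any list has $\nu$-mass at most $\delta$.

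For $j\ne0$, the vector $sOj$ has density at most $Q$ and is independent of $\zeta$. So for every set $E$ of volume at most $Qv$,

$$
\Pr(\text{some decoy lies in }E\mid\zeta)\le Qv,\qquad \mathsf M(|\ell\cap E|\ge2)\le Qnv^2.\tag{10}
$$

### 4.2 A local thinning rule

Restrict $\phi_x$ to the ball of radius $\sigma\log n$ about $x$, and renormalize it to obtain $\phi_x'$. Put $K'(x,y)=\langle\phi'_x,\phi'_y\rangle$ and $S'=q\int\phi_x'\otimes\phi_x'\,d\nu$. Schur's test gives $\|S'\|\le\delta$.

Define $c'_t$ as in (1), using the vectors $\phi'_x$ and the operator $\sum_{j=0}^B(tS')^j$ in place of $(I-tS)^{-1}$. The associated kernel vanishes at distances greater than $r$. By the variational formula in (1),

$$
\frac{\det K'(T\cup x)}{\det K'(T)}\le c'_t(x,T)\le\frac1{1-\delta}\,\frac{\det K'(T\cup x)}{\det K'(T)}.\tag{11}
$$

In particular, $qc_t'\le1-m^{-3k}/2$.

A *candidate* is a point $x\in\Omega$ with two independent uniform marks in $[0,1]$, a time $t$ and a variable $\xi$. Its *location* is $(x,t)$. A *cluster* is a connected component of the graph joining candidates at distance at most $r$. A cluster is *small* if it has at most $B$ elements.

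The rule rejects every candidate in a cluster that is not small. Within a small cluster it proceeds in order of time. It accepts $x$ if $\xi\le qc'_t(x,T)$, where $T$ is the set already accepted in that cluster.

**Lemma 7.**

*(a) Suppose the candidates form a Poisson process with intensity $\nu$. Then the accepted set is within $Cn^{-8}$ of $\mathrm{DPP}(K',q\nu)$ in total variation. An extra candidate inserted at any $x\in\Omega$ is accepted with probability $q+O(n^{-8})$.*

*(b) Fix arbitrary locations, and insert a candidate at $x$ with fresh marks. The law of the decisions on the original candidates then has a density $G_x$ with respect to their law before insertion. On the event that $x$ is accepted, this law has a density $qG'_x$. Both $G_x$ and $G'_x$ are at most $Q$, and they depend only on the marked candidates within distance $R$ of $x$. For insertions more than $2R$ apart, the densities multiply.*

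*Proof.* (a) Consider the exact rule that uses $(I-tS')^{-1}$ and ignores clusters. By Section 1, it generates $\mathrm{DPP}(K',q\nu)$. By (1), truncating the series changes each acceptance probability by at most $\delta^B$. After truncation the matrices are block diagonal over clusters, so the decisions can be made cluster by cluster.

A cluster that is not small occurs with probability at most $\nu(\Omega)\delta^B$. The two rules therefore agree except with probability $Cn^{-8}$. The statement about an extra candidate follows in the same way from the identity $\mathbb Ec_t=1$ in (2).

(b) Let $\mathcal C$ be the union of the small clusters that come within $r$ of $x$. There are at most $3^k$ of them, and insertion changes no decision outside $\mathcal C$. The candidates within $R$ of $x$ determine $\mathcal C$, and also whether the new cluster of $x$ is small.

Let $T\subset\mathcal C$. The Schur complements in (11) decrease as the accepted set grows. Hence, after insertion, all of $T$ is accepted with probability at most $\det K'(T)$. Before insertion, exactly $T$ is accepted with probability at least

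$$q^{|T|}\det K'(T)\,(m^{-3k}/2)^{|\mathcal C|-|T|}\ge Q^{-1}\det K'(T).$$

The densities therefore exist and are at most $Q$. Distant insertions involve disjoint small clusters, whose decisions are independent given the locations. $\square$

### 4.3 Control of the decoys

Apply the rule to the union of all lists. *Select* a list $\ell$ if all its elements are accepted and an independent coin succeeds. The coin has success probability $\frac12q^{1-|\ell|}$, which is at most one for large $m$. This procedure does not use the knowledge of which element of a list is $\zeta$.

**Lemma 8.** *The points $\zeta$ of the selected lists form a process within $o(1)$ of $\mathrm{DPP}(K,n\gamma_k)$ in total variation.*

*Proof.* We interpolate between lists and independent candidates.

**Step 1: the interpolation.** For $u\in[0,1]$, let $\omega=\omega_u$ consist of four independent Poisson processes, with all their marks and coins:

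- lists, with intensity $(1-u)\mathsf M$;
- single *live* candidates, with intensity $u\mu'$;
- single *dead* candidates, with intensity $u\mu'$;
- single *free decoys*, with intensity $u(\nu-2\mu')$.

The total intensity of candidates is always $\nu$. Apply the rule to all of them. The *output* consists of the points $\zeta$ of the selected lists and the accepted live candidates. Dead candidates and free decoys are never output.

At $u=0$ the output is the process in the lemma. At $u=1$ it is an independent thinning of the accepted set in Lemma 7(a). It is therefore within $Cn^{-8}$ of $\mathrm{DPP}(K',n\gamma_k|_\Omega)$.

This last law is within $o(1)$ of the target. Indeed, $n\gamma_k(\Omega^c)\to0$, and the trace norm of $K-K'$ is at most $2n\sup_x\|\phi_x-\phi'_x\|=o(1)$. Both operators are dominated by the contraction $K+(K'-K)_+$. Operator domination implies stochastic domination of DPPs [20]. The resulting couplings bound the total variation distance by that trace norm.

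It now suffices to prove that, for every function $f$ of the output with $|f|\le1$,

$$\Big|\frac d{du}\mathbb Ef(\omega_u)\Big|\le Q\sqrt{\alpha/u}.\tag{12}$$

**Step 2: the derivative.** Let $\partial^+_x$ and $\partial^-_x$ denote the effects of adding a live and a dead candidate at $x$. Let $\partial_\ell$ denote the effect of adding a list. The Poisson perturbation formula [15, Ch. 19] gives $\frac d{du}\mathbb Ef=-\int\mathcal D\,d\mathsf M$, where

$$
\mathcal D(\zeta,\Lambda)=\mathbb E\Big[\partial_\ell f-\tfrac12\partial^+_\zeta f-\tfrac12\partial_\zeta^-f-\sum_x\partial^-_xf\Big].
$$

Here and below, sums and products over $x$ run over the decoys of $\ell$.

Put $G=\prod_xG_x$ and $G'=\prod_xG'_x$. Neither is affected by inserting $\zeta$. In an added list, $\zeta$ behaves as a live candidate if all decoys are accepted and the coin succeeds. Otherwise it behaves as a dead one. Lemma 7(b) and the choice of the coin give

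$$
\mathbb E[f+\partial_\ell f]=\mathbb E\big[G\,(f+\partial^-_\zeta f)\big]+\tfrac12\mathbb E\big[G'(\partial^+_\zeta f-\partial^-_\zeta f)\big].
$$

Similarly, $\mathbb E\partial_x^-f=\mathbb E[(G_x-1)f]$. Writing $H=G-1-\sum_x(G_x-1)$, we obtain

$$
\mathcal D=\mathbb E[Hf]+\mathbb E\big[(G-1)\,\partial_\zeta^-f\big]+\tfrac12\mathbb E\big[(G'-1)(\partial_\zeta^+f-\partial^-_\zeta f)\big].\tag{13}
$$

**Step 3: truncation.** We use the following consequence of (10).

> (∗) On a set of volume at most $Qv$, the marked candidates of $\omega$ are within $Qnv^2$, in total variation, of a Poisson process with intensity $\nu$.

To see this, delete the lists that meet the set more than once. What remains on the set is Poisson, and the deleted intensity has mass at most $Qnv^2$.

Let $\mathcal E=\mathcal E(\zeta,\Lambda)$ be the event that at most $B$ decoys have a candidate of $\omega$ within distance $R$. It depends only on locations. By (∗), $\Pr(\mathcal E^c)\le\delta^B+Qnv^2\le Qnv^2$.

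At a decoy with no candidate nearby, $G_x=1$ and $G'_x\le1/q$. Hence $G$, $G'$ and $|H|$ are at most $Q$ on $\mathcal E$. Given the locations, $G$ and each $G_x$ have mean one, and $G'$ has mean at most two. Inserting $\mathbf 1_{\mathcal E}$ in all terms of (13) therefore changes $\int\mathcal D\,d\mathsf M$ by at most $Qn^2v^2=Q\alpha^2$.

**Step 4: the first term.** Expand

$$H=\sum_{|I|\ge2}\ \prod_{x\in I}(G_x-1),$$

where $I$ ranges over sets of decoys. Given the locations, $G_x-1$ is centered and independent of all factors at distance greater than $2R$ from $x$.

For two lists $\ell_1,\ell_2$, it follows that $\mathbb E[\mathbf 1_{\mathcal E_1}H_1\mathbf 1_{\mathcal E_2}H_2]=0$ unless two decoys of $\ell_1$ lie within $2R$ of $\ell_2$. By (10), such pairs have $\mathsf M\otimes\mathsf M$-measure at most $Qn^2v^2$. Thus

$$\mathbb E\Big(\int\mathbf 1_{\mathcal E}H\,d\mathsf M\Big)^2\le Q\alpha^2,$$

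and the first term of (13) contributes at most $Q\alpha$.

**Step 5: the other terms.** Let $G^*$ be either $G$ or $G'$, and average over the lattice:

$$\Psi(\zeta,\omega)=\mathbb E_\Lambda\big[\mathbf 1_{\mathcal E}(G^*-1)\big].$$

We claim that

$$\mathbb E\,\Psi(\zeta,\omega)^2\le Qv,\qquad|\partial^\pm_y\Psi(\zeta,\omega)|\le Qv.\tag{14}$$

A candidate added at $y$ matters only if some decoy is within $R$ of $y$. So the second bound follows from (10).

For the first bound, write the square using two independent lattices. By (10), except with probability $Qv$, all their decoys are more than $2R$ apart. In that case (∗) allows us to replace the nearby candidates by a Poisson process, at a cost of $Qnv^2\le Qv$. The factors $G^*_x$ are then independent, with means $1+O(n^{-8})$ by Lemma 7. Each event $\mathcal E^c$ has probability at most $\delta^B$. The two copies of $\mathbf 1_{\mathcal E}(G^*-1)$ are thus independent, with means at most $Qn^{-8}$ in absolute value. This proves (14).

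Let $\pi=u\mu'$, the intensity of the live candidates and also of the dead ones. For either type, Mecke's formula gives

$$
\mathbb E\int\Psi\,\partial^\pm_\zeta f\,d\pi=\mathbb E[f\,\mathcal S],\qquad
\mathcal S=\sum_{\zeta\text{ of that type}}\Psi(\zeta,\omega\setminus\zeta)-\int\Psi\,d\pi .
$$

The second moment bound for this Skorokhod integral [21] and (14) give

$$
\mathbb E\mathcal S^2\le\mathbb E\int\Psi^2d\pi+\mathbb E\iint(\partial^\pm_y\Psi(\zeta))^2\,\pi(dy)\pi(d\zeta)\le Q(u\alpha+u^2\alpha^2).
$$

The $\zeta$-marginal of $\mathsf M$ is $2\pi/u$. The remaining terms of (13) therefore contribute at most $Q\sqrt{\alpha/u}$.

This proves (12). Integrating over $u$ bounds the distance between the two endpoints by $Q\sqrt\alpha=o(1)$. $\square$

### 4.4 Proof of Theorem 6

**Randomizing the lattice.** Draw $\lambda$ uniformly from $[1,1+1/m]$. Accept an input sample $(x,y)$ with probability $e^{-(\lambda^2-1)\|x\|^2/2}$. Repeat with the same $\lambda$ until $k$ samples have been accepted. Each trial succeeds with probability $\lambda^{-m}\ge1/e$, and an accepted sample satisfies $\lambda x\sim\gamma_m$.

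Replace each accepted sample by $(\lambda x,\lambda y)$. Add Gaussian noise of variance $(4-\lambda^2)\varsigma^2$ to its label, and then multiply the label by $\rho$. Stack the $k$ vectors as the rows of a matrix. Multiply this matrix and the vector of labels on the left by a Haar orthogonal matrix $O$.

For CLWE input, the result is a standard Gaussian matrix $\mathbf x\in\mathbb R^{k\times m}$, an independent lattice $\Lambda$ distributed as in Section 4.1, and the label

$$\zeta\bmod\Lambda,\qquad\zeta=\rho\,\mathbf xw+\sqrt{1-\rho^2}\,g,\quad g\sim\gamma_k .$$

Viewed as a map on $\mathbb R^{km}$, $\mathbf x\mapsto\mathbf xw$ is $U_0^\top$ for the matrix $U_0=I_k\otimes w$, which has orthonormal columns. For null input, the label is uniform and independent of $\mathbf x$.

**Producing the data set.** Generate a Poisson number of such triples, with mean $2n/q$. Each label determines a list. Apply the selection of Section 4.3, and keep the vectors $\mathbf x$ of the selected lists. Pad them with $d-km$ independent Gaussian coordinates, and apply a common uniform rotation of $\mathbb R^d$.

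**The law under CLWE input.** With probability $1-o(1)$, every $\zeta$ lies in $\Omega$. By Lemma 8, the selected $\zeta$ are within $o(1)$ of $\mathbb P$. Given all the $\zeta$, the selection is independent of the vectors $\mathbf x$. Their hidden coordinates are independent with laws $N(\rho\zeta,(1-\rho^2)I_k)$, and their other coordinates are independent standard Gaussians.

The selected hidden coordinates are thus within $o(1)$ of $Z^\tau$, where $\tau=-\log\rho\le2n^{-8}$. Since $D\le Cn$ and $\sigma\ge n^{-2}$, Lemma 2 shows that they are within $o(1)$ of $\mathbb P$. After padding and rotation, the data set is within $o(1)$ of $\mathbb P_U$ for a uniform $U$.

**The law under null input.** Given their number, the selected vectors are independent standard Gaussians. That number depends only on the labels, the lattices and auxiliary randomness. By Poisson summation, each CLWE label is within $Ce^{-m^2}$ of uniform in total variation. The laws of the number of points under the two inputs therefore differ by $o(1)$. Hence the data set is within $o(1)$ of $\mathbb P_0$.

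**Running time.** With probability $1-o(1)$, the reduction uses polynomially many samples and candidates. Each acceptance probability is $q$ times a ratio of determinants of order at most $B$. The entries are integrals in bounded dimension, computable to any inverse-polynomial accuracy by Monte Carlo. By the proof of Lemma 7(b), a set $T$ is accepted with probability at most $\det K'(T)$. A union bound and (11) then show that, with probability $1-o(1)$, all denominators encountered are at least $n^{-3}$. Inverse-polynomial accuracy therefore suffices to change the output law by only $o(1)$.

**Distinguishing the inputs.** In case (i), the test $\psi$ distinguishes the two inputs with advantage at least $\varepsilon-o(1)$.

In case (ii), let $P$ be the projection onto the rotated copy of $\mathbb R^{km}$, which the reduction knows. Declare the input to be CLWE if $\|P\hat U\|_{\rm F}^2\ge d^{-1+\varepsilon}$. Under CLWE input, the range of $P$ contains the columns of $U$, so this happens with probability at least $\varepsilon-o(1)$. Under null input, $P$ is independent of the data set, so $\mathbb E\|P\hat U\|^2_{\rm F}=k^2m/d$. By Markov's inequality, the probability is then at most $k^2md^{-\varepsilon}=o(1)$.

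In both cases we obtain a polynomial-time distinguisher for CLWE with constant advantage, and the theorem of [9] completes the proof. $\square$
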